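\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{hyperref}
\newcommand{\eps}{\epsilon}
\newcommand{\bigO}{\mathcal{O}}

\title{Backward stable solution of bordered triangular systems and the price of stability for low-rank updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sherman--Morrison--Woodbury (SMW) formula solves $(A+UV^T)x=b$ quickly once $A$ has been factored, but it is not backward stable. We remove the instability by solving a more general problem. Consider an $n\times n$ matrix with $m$ nonzeros, upper bandwidth $k$, and an arbitrary pattern below the diagonal. We give a deterministic fixed-precision algorithm that solves every such system in $\bigO(km+k^2n\log n)$ operations with normwise backward error $\bigO(n^{5/2}\eps_M)$. The analysis uses the standard model of arithmetic with $n^{5/2}\eps_M$ small, and involves no condition number or growth factor. Given triangular factors of $A$, possibly singular, it follows that low-rank updated linear systems and least-squares problems can be solved within a logarithmic factor of the cost of SMW, with a backward error that is small relative to the norms of the factors and of the update. It also follows that a sparse system can be solved stably in nearly linear time whenever elimination without pivoting has a bounded number of entries in each row of its upper factor. Componentwise stability behaves differently. For some well-conditioned matrices $I+UV^T$ with an update of rank $\bigO(\log^5n)$, every branch-free linear algorithm that is componentwise backward stable under termwise rounding errors needs $\Omega(n^2/\log^4n)$ operations.
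\end{abstract}

\begin{keywords}
Sherman--Morrison--Woodbury formula; backward stability; bordered triangular matrix; sparse least squares; lower bound.
\end{keywords}

\section{Introduction}
Let $B=A+UV^T$ with $A\in\mathbb{R}^{n\times n}$ and $U,V\in\mathbb{R}^{n\times r}$. The Sherman--Morrison--Woodbury (SMW) formula \cite{Hager} writes the solution of $Bx=b$ as
\begin{equation}\label{eq:smw}
x=A^{-1}b-A^{-1}U\theta,\qquad \theta=(I+V^T\!A^{-1}U)^{-1}V^T\!A^{-1}b .
\end{equation}
If the triangular factors of $A$ have $m$ nonzeros, this takes $\bigO(rm+r^2n)$ operations, and each further right-hand side takes $\bigO(m+rn)$. Updating a QR factorization is stable \cite{GGMS}, but it fills in the triangular factor and costs $\bigO(rn^2)$. This paper asks whether the speed of the first method can be combined with the stability of the second, for all inputs.

Yip \cite{Yip} analyzed \eqref{eq:smw} for well-conditioned $A$ and $B$. Ma, Boutsikas, Ghadiri and Drineas \cite{Ma} bounded the errors when it is used for inversion. Hashemi and Nakatsukasa \cite{HN1} explained why the rank-one (SM) formula is unstable when $\|x\|\ll\|A^{-1}b\|$. They proposed iterative refinement (SM-IR), gave a sufficient condition for its componentwise backward stability, and conjectured that it is backward stable when $A$ and $B$ are numerically nonsingular. They left the case $r>1$ open. Their later paper \cite{HN2} introduces a modified formula whose stability is observed but not proved. That formula derives from block elimination methods for bordered systems \cite{Govaerts,GP}, which are designed for a well-conditioned bordered matrix and a suitable solver for $A$. All of these methods solve systems with $A$.

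The same difficulty occurs in other settings. Stewart \cite{Stewart} applied SMW recursively to block Hessenberg systems so as to exploit sparse or Toeplitz structure. Von Matt and Stewart \cite{vMS} proved that method stable under conditions that hold for block diagonally dominant matrices and M-matrices. In sparse least squares, dense rows are commonly handled by updating formulas \cite{Heath}, which can lose accuracy when the sparse part is ill-conditioned \cite[Ch.~6]{Bjorck}. An SMW formula for general low-rank updates of least-squares problems is given in \cite{GNWB}. Fast solvers based on orthogonal transformations are available when \emph{both} triangles of the matrix are banded or rank-structured \cite{CG,CO,OT}.

We show that a band on one side is enough. An $n\times n$ matrix $M$ has upper bandwidth $k$, meaning $M_{ij}=0$ for $j>i+k$, exactly when it has the bordered triangular form
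\begin{equation}\label{eq:M}
M=\begin{bmatrix}C\\ G\end{bmatrix},\qquad C=[\,W,\ T\,],
\end{equation}
where $T$ is lower triangular of order $n-k$, $W$ has $k$ columns and $G$ has $k$ rows. The matrix $T$ may have any sparsity pattern and may be singular. Algorithms~\ref{alg:null} and~\ref{alg:solve} solve $Mx=b$ without ever solving a system with $T$. Apart from small diagonal blocks, they only multiply by submatrices of $T$.

\begin{algorithm}[!h]
\caption{$(Z,y)=\mathrm{ORTH}(C,b)$. For $C=[W,T]$ of size $p\times(p+k)$, find $k$ orthonormal null vectors $Z$ and a solution of $Cy=b$ orthogonal to them.}
\label{alg:null}
\begin{algorithmic}[1]
\STATE If $p\le k$, compute $C^T=Q\left[\begin{smallmatrix}S\\0\end{smallmatrix}\right]$ by Householder QR, and return $Z=Q\left[\begin{smallmatrix}0\\I_k\end{smallmatrix}\right]$ and $y=Q\left[\begin{smallmatrix}S^{-T}b\\0\end{smallmatrix}\right]$.
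\STATE Otherwise write $C=\left[\begin{smallmatrix}C_1&0\\E&T_2\end{smallmatrix}\right]$ and $b=\left[\begin{smallmatrix}b_1\\b_2\end{smallmatrix}\right]$, with $C_1$ of size $\lceil p/2\rceil\times(\lceil p/2\rceil+k)$.
\STATE $(Z_1,y_1)=\mathrm{ORTH}(C_1,b_1)$.
\STATE Form $C_2=[EZ_1,\,T_2]$ and $b_2'=b_2-Ey_1$.
\STATE $(Z_2,y_2)=\mathrm{ORTH}(C_2,b_2')$.
\STATE With $P=\left[\begin{smallmatrix}Z_1&0\\0&I\end{smallmatrix}\right]$, return $Z=PZ_2$ and $y=\left[\begin{smallmatrix}y_1\\0\end{smallmatrix}\right]+Py_2$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!h]
\caption{Solution of $Mx=b$ for $M$ as in \eqref{eq:M}, with $b=\left[\begin{smallmatrix}b_C\\b_G\end{smallmatrix}\right]$.}
\label{alg:solve}
\begin{algorithmic}[1]
\STATE $(Z,y)=\mathrm{ORTH}(C,b_C)$.
\STATE Solve the $k\times k$ system $(GZ)a=b_G-Gy$ by Householder QR.
\STATE Output $x=y+Za$.
\end{algorithmic}
\end{algorithm}

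Our main result, Theorem~\ref{thm:main}, is that Algorithm~\ref{alg:solve} is normwise backward stable whatever the conditioning of $M$ and $T$, and costs $\bigO(km+k^2n\log n)$ operations when $T$ has $m$ nonzeros. Section~\ref{sec:app} draws three consequences.
\begin{enumerate}
\item From triangular factors of $A$, the system $(A+UV^T)x=b$ can be solved in $\bigO(rm+r^2n\log n)$ operations, with a backward error that is small relative to the norms of the factors and of $U,V$. No refinement is needed, and $A$ may be singular.
\item The same holds for low-rank updated least-squares problems, including sparse problems with $r$ dense rows and a rank-deficient sparse part.
\item Suppose that symbolic elimination on a matrix with $m$ nonzeros leaves at most $w$ off-diagonal entries in each row of the upper factor. Then the system can be solved stably in $\bigO(wm\log n+w^2n\log^3n)$ operations, even if the pivots vanish and the lower factor is dense.
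\end{enumerate}
To our knowledge, unconditional backward stability has not previously been established at these costs. The ingredients are classical. Orthonormalizing in the course of a recurrence is the shooting technique of Godunov \cite{Godunov} and Conte \cite{Conte}, and each step of the recursion is an instance of the null-space method. Orthogonal eliminations that avoid forming the triangular factor are used for dense shifted Hessenberg matrices \cite{BBD}.

Section~\ref{sec:lower} turns to componentwise backward error, the measure studied in \cite[\S4]{HN1}. There the answer is negative for algorithms that act on $b$ by a fixed sequence of linear combinations, as SMW does with any prescribed number of refinement steps. For an update of polylogarithmic rank, stability relative to $|B|$ can force such an algorithm to do nearly as much work as if $B$ had no structure. Neither result decides the conjecture of \cite{HN1}, which concerns SM-IR itself.

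\paragraph{Notation}
We use the standard model of floating-point arithmetic \cite[\S2.2]{Higham}, with unit roundoff $\eps_M$ and without overflow or underflow. Scaling by a power of two is exact. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $|\cdot|$ acts entrywise. We write
\[
\eta=n^{5/2}\eps_M ,\qquad n\ge 2,
\]
and assume in Sections~\ref{sec:main} and~\ref{sec:app} that $\eta$ is below a sufficiently small absolute constant. In those sections every $\bigO(\cdot)$ hides an absolute constant.

\section{Why solves with $A$ are avoided}\label{sec:why}
Let $A$ be lower bidiagonal with $1$ on the diagonal and $-2$ below it, and take $u=-2e_1$, $v=e_n$, $b=e_1$. Then $B=A+uv^T$ is the identity minus twice a cyclic shift, so its singular values lie in $[1,3]$. Substitution gives $y=A^{-1}b=(1,2,\dots,2^{n-1})^T$ and $z=A^{-1}u=-2y$ exactly. In IEEE double precision with $55\le n\le1000$, the number $1+v^Tz=1-2^n$ is rounded to $-2^n$. Hence the computed $\theta$ is $-1/2$ and SM returns $\hat x=0$. The residual is $b$ again, so every step of SM-IR also returns zero. Here $A$ is numerically singular, so the example lies outside the conjecture of \cite{HN1}, although the problem to be solved is very well conditioned.

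To see what can be changed, introduce $\theta=V^Tx$ as an unknown. The solutions $(\theta,x)$ of $U\theta+Ax=b$ form an affine space. Formula \eqref{eq:smw} describes that space by the point $(0,A^{-1}b)$ and the basis $\left[\begin{smallmatrix}I\\-A^{-1}U\end{smallmatrix}\right]$, and it is unstable because the resulting terms can cancel \cite[\S2]{HN1}. If we use the point of minimum norm and an orthonormal basis, no cancellation in norm is possible. Orthogonalizing after the solves with $A$ comes too late, because errors proportional to $\|A^{-1}b\|$ have already been made. Algorithm~\ref{alg:null} keeps the description orthogonal throughout the substitution.

\section{Backward stability for bordered triangular systems}\label{sec:main}
Let $1\le k<n$ and assume that the input matrix is nonzero. If a triangular factor computed by Householder QR has an exactly zero diagonal entry, we replace that entry by $\eps_M$ times the largest modulus of an entry of the input matrix. The algorithms then never break down.

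Put $\mu=c_0(n^{3/2}k^{1/2}+k^{5/2})\eps_M$ for a large enough absolute constant $c_0$, so that
\begin{equation}\label{eq:mu}
(n/k)\mu=\bigO(\eta).
\end{equation}
If $X$ and $Y$ have dimensions at most $n$ and $Y$ has at most $k$ columns, then by \cite[\S3.5]{Higham}
\begin{equation}\label{eq:prod}
\|fl(XY)-XY\|\le \bigO(n\eps_M)\|X\|_F\|Y\|_F\le\mu\|X\|\,\|Y\|.
\end{equation}

The next lemma does not claim that the computed $Z$ and $y$ are close to their exact values. It shows that four residuals stay small, and these are all that we need.

\begin{lemma}\label{lem:orth}
Let $C=[W,T]$ have at most $n$ columns, and let $\nu$ bound both $\|C\|$ and the norm of the input matrix. The computed output of Algorithm~\ref{alg:null} satisfies, with $\tau=\bigO(\eta)$,
\begin{align}
\|Z^TZ-I\|&\le\tau, & \|CZ\|&\le\tau\nu, \label{eq:invZ}\\
\|Z^Ty\|&\le2\tau\|y\|, & \|Cy-b\|&\le\tau\nu\|y\|. \label{eq:invy}
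\end{align}
\end{lemma}

\begin{proof}
We show by induction on $h$ that \eqref{eq:invZ} and \eqref{eq:invy} hold with $\tau=\tau_h$ whenever $p\le2^hk$, where
\begin{equation}\label{eq:rec}
\tau_0=\mu,\qquad \tau_{h+1}=2\tau_h+c(\tau_h^2+\mu)
\end{equation}
for an absolute constant $c$. This is enough. Indeed, $a_h=c(\tau_h+c\mu)$ satisfies $1+a_{h+1}\le(1+a_h)^2$, so $1+a_h\le(1+a_0)^{2^h}$. We only need $2^h\le2n/k$, and then $\tau_h=\bigO(\eta)$ by \eqref{eq:mu}. In particular, every $\tau_h$ that occurs is small.

Suppose $p\le k$, and let $s$ be the computed value of $S^{-T}b$. The error analyses of Householder QR and of substitution \cite[Lem.~19.3, Thms.~19.4 and 8.5]{Higham} give an exactly orthogonal $Q$ and a triangular $\tilde S$ such that
\[
C+\Delta C=[\tilde S^T,\,0]Q^T,\quad \tilde S^Ts=b,\quad
Z=Q\begin{bmatrix}0\\I\end{bmatrix}+\Delta Z,\quad
y=Q\begin{bmatrix}s\\0\end{bmatrix}+\Delta y .
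\]
Here $\|\Delta C\|\le\delta\nu$, $\|\Delta Z\|\le\delta$ and $\|\Delta y\|\le\delta\|s\|$ with $\delta=\bigO(k^{5/2}\eps_M)$. Any replaced diagonal entries are included in $\Delta C$. All four bounds follow with $\tau=\mu$.

Now suppose $k<p\le2^{h+1}k$, and write $\tau=\tau_h\ge\mu$. All symbols from Algorithm~\ref{alg:null} denote computed quantities. Let $\bar y_1$ be $y_1$ padded with zeros, and let $\sigma=(\|y_1\|^2+\|y_2\|^2)^{1/2}$. The induction hypothesis for Step~3 gives $\|P^TP-I\|\le\tau$. By \eqref{eq:prod},
\[
C_2=[E,T_2]P+\Delta_1,\qquad \|\Delta_1\|=\bigO(\mu\nu).
\]
Hence $\|C_2\|\le\nu'$ for some $\nu'=(1+\bigO(\tau))\nu\ge\nu$, and the induction hypothesis applies to Step~5 with $\nu'$. In particular $\|b_2'\|\le(1+\tau)\nu'\|y_2\|$. The remaining rounding errors in Steps~4 and~6 therefore satisfy
\begin{align*}
b_2'&=b_2-Ey_1+\delta_1, & \|\delta_1\|&=\bigO(\mu\nu\|y_1\|+\eps_M\|b_2'\|)=\bigO(\mu\nu\sigma),\\
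Z&=PZ_2+\Delta_2, & \|\Delta_2\|&=\bigO(\mu),\\
y&=\bar y_1+Py_2+\delta_2, & \|\delta_2\|&=\bigO(\mu\sigma).
\end{align*}

We first check that there is no cancellation in $y$. We have $\|P^T\bar y_1\|=\|Z_1^Ty_1\|\le2\tau\|y_1\|$ and
\[
\|\bar y_1+Py_2\|^2=\sigma^2+2y_2^TP^T\bar y_1+y_2^T(P^TP-I)y_2 ,
\]
so
\begin{equation}\label{eq:pyth}
\|y\|=(1+\bigO(\tau))\,\sigma .
\end{equation}
Next, expanding the products gives
\begin{align*}
Z^TZ-I&=(Z_2^TZ_2-I)+Z_2^T(P^TP-I)Z_2+\bigO(\mu),\\
CZ&=\begin{bmatrix}[C_1Z_1,\,0]Z_2\\ C_2Z_2\end{bmatrix}+\bigO(\mu\nu),\\
Z^Ty&=Z_2^TP^T\bar y_1+Z_2^T(P^TP-I)y_2+Z_2^Ty_2+\bigO(\mu\sigma),\\
Cy-b&=\begin{bmatrix}C_1y_1-b_1\\ C_2y_2-b_2'\end{bmatrix}
+\begin{bmatrix}[C_1Z_1,\,0]y_2\\0\end{bmatrix}+\bigO(\mu\nu\sigma).
\end{align*}
Up to factors $1+\bigO(\tau)$, the explicit terms on the four right-hand sides have norms at most
\[
2\tau,\qquad 2\tau\nu,\qquad 2\tau\|y_1\|+3\tau\|y_2\|\le4\tau\sigma,\qquad \tau\nu\sigma+\tau\nu\|y_2\|\le2\tau\nu\sigma,
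\]
respectively. By \eqref{eq:pyth} we may replace $\sigma$ by $\|y\|$ at the price of another such factor. This proves \eqref{eq:invZ} and \eqref{eq:invy} with $2\tau+\bigO(\tau^2+\mu)$ in place of $\tau$, which is \eqref{eq:rec}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M\neq0$ be an $n\times n$ matrix of the form \eqref{eq:M}, in which $T$ has $m$ nonzeros. For every $b$, the solution $\hat x$ computed by Algorithm~\ref{alg:solve} satisfies
\[
(M+\Delta M)\hat x=b,\qquad \|\Delta M\|=\bigO(n^{5/2}\eps_M)\,\|M\| .
\]
The algorithm uses $\bigO(km+k^2n\log n)$ operations and $\bigO(kn\log n)$ storage besides $M$. Each further right-hand side costs $\bigO(m+kn\log n)$ operations.
\end{theorem}

\begin{proof}
Let $\nu=\|M\|$, $H=fl(GZ)$ and $d=fl(b_G-Gy)$. By \cite[Thm.~19.5]{Higham}, the computed $a$ satisfies $(H+\Delta H)a=d+\Delta d$ with $\|\Delta H\|=\bigO(\mu\nu)$ and $\|\Delta d\|=\bigO(\mu)\|d\|$. Thus $\|d\|=\bigO(\nu\|a\|)$. Put $\sigma=(\|y\|^2+\|a\|^2)^{1/2}$. Then \eqref{eq:prod} gives
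\[
\|G(y+Za)-b_G\|=\bigO(\mu\nu\sigma),\qquad \|\hat x-(y+Za)\|=\bigO(\mu\sigma).
\]
Lemma~\ref{lem:orth} gives $\|C(y+Za)-b_C\|\le2\tau\nu\sigma$ and, as in \eqref{eq:pyth}, $\sigma\le2\|\hat x\|$. Hence $\rho=b-M\hat x$ satisfies $\|\rho\|=\bigO(\eta)\nu\|\hat x\|$. Take $\Delta M=\rho\hat x^T/\|\hat x\|^2$. If $\hat x=0$, then $\rho=0$ and we take $\Delta M=0$.

For the cost, note that each matrix $E$ consists of $k$ dense columns and a block of the original $T$. These blocks are disjoint over all calls, so multiplying by them costs $\bigO(km)$ in total. All other work in a call with $p$ rows, not counting its recursive calls, is $\bigO(k^2p)$. The values of $p$ on one level of the recursion sum to at most $n$, and there are $\bigO(\log n)$ levels. The matrices $Z$ and $EZ_1$ and the small QR factorizations do not depend on $b$, and occupy $\bigO(kp)$ storage per call. Once they are stored, the work that depends on $b$ is smaller by a factor $k$.
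\end{proof}

The bound is of the same order as the standard one for Householder QR of a dense matrix. The proof needs only that a product of a block of $T$ with $Y$ has error at most $\mu\|M\|\,\|Y\|$, so fast multiplication may take the place of sparsity. For example, FFT-based products meet this requirement when $T$ is Toeplitz (see \cite[Thm.~24.2]{Higham}), and the cost is then $\bigO(kn\log^2n+k^2n\log n)$.

\section{Low-rank updates and sparse systems}\label{sec:app}
Below, $1\le r\le n$ and the given factors are nonzero matrices.

\subsection{Updated linear systems}
\begin{theorem}\label{thm:smw}
Let $L$ and $R$ be $n\times n$ lower and upper triangular matrices with $m$ nonzeros in total, and let $U,V\in\mathbb{R}^{n\times r}$. In $\bigO(rm+r^2n\log n)$ operations one can compute $\hat x$ with
\[
(LR+UV^T+\Delta B)\hat x=b,\qquad
\|\Delta B\|=\bigO(\eta)\big(\|L\|_F\|R\|_F+\|U\|_F\|V\|_F\big).
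\]
Each further right-hand side costs $\bigO(m+rn\log n)$ operations.
\end{theorem}

\begin{proof}
We first show that $\|\Delta B\|=\bigO(\eta)$ is achieved when $L,R,U,V$ have spectral norm at most $2$. Consider
\[
\begin{bmatrix}U&L&0\\0&-I&R\\-I&0&V^T\end{bmatrix}
\begin{bmatrix}\theta\\ z\\ x\end{bmatrix}=\begin{bmatrix}b\\0\\0\end{bmatrix}.
\]
Reversing the order of the entries of $x$ and of the equations in the second block row puts this matrix in the form \eqref{eq:M} with $k=r$. Its norm is at most $4$, and its triangular part has $m+n$ nonzeros. By Theorem~\ref{thm:main}, the computed $\xi=(\hat\theta,\hat z,\hat x)$ has block residuals
\[
\rho_1=U\hat\theta+L\hat z-b,\qquad \rho_2=R\hat x-\hat z,\qquad \rho_3=V^T\hat x-\hat\theta
\]
of norm $\bigO(\eta)\|\xi\|$. The last two give $\|\xi\|\le3\|\hat x\|+\bigO(\eta)\|\xi\|$, so $\|\xi\|\le4\|\hat x\|$. Therefore $(LR+UV^T)\hat x-b=\rho_1+L\rho_2+U\rho_3$ has norm $\bigO(\eta)\|\hat x\|$, as required.

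In general, scale by powers of two. First bring $\|R\|_F$ and $\|V\|_F$ into $(\frac12,1]$, compensating in $L$ and $U$. Then scale $L$, $U$ and $b$ together so that $\max(\|L\|_F,\|U\|_F)\in(\frac12,1]$. Now the first part applies, and $\|L\|_F\|R\|_F+\|U\|_F\|V\|_F\ge\frac14$.
\end{proof}

If $L$ and $R$ are computed LU or Cholesky factors of a permutation of $A$, the error of the factorization is itself $\bigO(n\eps_M)\|L\|_F\|R\|_F$, so the same bound holds for $A+UV^T$. If $A=QR$, apply $Q^T$ to $U$ and $b$ and take $L=I$. When $U$ has orthonormal columns and the factorization has modest growth, the backward error is thus at most $\eps_M(\|A\|+\|B\|)$ times a low-degree polynomial in $n$. The term $\|A\|$ reflects the errors already present in the factors.

\subsection{Updated least-squares problems}
Let $A$ have more rows than columns, with a known factorization $A=Q\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$. To minimize $\|(A+UV^T)x-b\|$, apply $Q^T$, and then compress the rows of $Q^TU$ below the $n$th by Householder QR. These orthogonal steps are backward stable in $A$, $U$ and $b$, and they leave a problem of the following form. Appending $r$ dense rows $V^T$ to $R$ is the case $U=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$.

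\begin{theorem}\label{thm:ls}
Let $K=\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]+UV^T$ be of size $(n+s)\times n$, where $R$ is upper triangular with $m$ nonzeros, $U$ and $V$ have $r$ columns, and $1\le s\le r$. In $\bigO(rm+r^2n\log n)$ operations one can compute an exact minimizer $\hat x$ of $\|(K+\Delta K)x-(b+\Delta b)\|$, where
\[
\|\Delta K\|=\bigO(\eta)\big(\|R\|_F+\|U\|_F\|V\|_F\big),\qquad \|\Delta b\|=\bigO(\eta)\|b\|.
\]
Neither $R$ nor $K$ is required to have full rank.
\end{theorem}

\begin{proof}
Scale so that $R,U,V$ have Frobenius norm at most $1$ and $\|R\|_F+\|U\|_F\|V\|_F\ge\frac14$. We first compute $s$ approximate left null vectors of $K$. Let $U_1$ and $U_2$ be the first $n$ and last $s$ rows of $U$, and set
\[
C=[\,V,\ 0_{n\times s},\ R^T\,],\qquad G=[\,-I_r,\ U_2^T,\ U_1^T\,].
\]
Algorithm~\ref{alg:null} with $k=r+s$ gives $Z$ satisfying \eqref{eq:invZ}. Let $Y$ be the last $s$ columns of the orthogonal factor in a Householder QR factorization of $fl(GZ)^T$, and let $X=fl(ZY)$. Then $X^TX-I$, $CX$ and $GX$ have norm $\bigO(\eta)$.

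Split $X$ into blocks $\Phi,N_2,N_1$ of $r,s,n$ rows, and put $N=\left[\begin{smallmatrix}N_1\\N_2\end{smallmatrix}\right]$. Then
\[
\Phi=U^TN-GX,\qquad K^TN=CX+VGX .
\]
The first identity gives $\|Xa\|\le\sqrt2\|Na\|+\bigO(\eta)\|a\|$ for all $a$, so the singular values of $N$ lie in $[\frac12,\frac32]$. The second then gives $\|\Pi K\|=\bigO(\eta)$, where $\Pi$ is the orthogonal projector onto the range of $N$.

Next we solve a square system with the matrix
\[
[\,K,\ N\,]=\begin{bmatrix}R&0\\0&0\end{bmatrix}+[\,U,\ N\,]\begin{bmatrix}V&0\\0&I_s\end{bmatrix}^T .
\]
Its triangular part is singular, which Theorem~\ref{thm:smw} allows. The first part of that proof, with $L=I$, yields $\hat x$ and $a$ such that
\[
b=(I-\Pi)K\hat x+Na+f,\qquad \|f\|=\bigO(\eta)(\|\hat x\|+\|a\|).
\]
Applying $\Pi$ gives $Na=\Pi(b-f)$. Hence $\|a\|=\bigO(\|b\|+\|\hat x\|)$, and so $\|f\|=\bigO(\eta)(\|\hat x\|+\|b\|)$. Write $(I-\Pi)f=f_1+f_2$, where $f_1$ and $f_2$ are multiples of $(I-\Pi)f$ with $\|f_1\|=\bigO(\eta)\|\hat x\|$ and $\|f_2\|=\bigO(\eta)\|b\|$. Define
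\[
K+\Delta K=(I-\Pi)K+f_1\hat x^T/\|\hat x\|^2,\qquad \Delta b=-f_2,
\]
omitting the term with $f_1$ if $\hat x=0$. The perturbed residual of $\hat x$ is $\Pi b$, and $\Pi(K+\Delta K)=0$. Thus $\hat x$ satisfies the perturbed normal equations.
\end{proof}

\subsection{Sparse systems with one sparse factor}
Give a square matrix $M$ the directed graph with an edge $i\to j$ whenever $M_{ij}\ne0$. Let $F_i$ be the set of $j>i$ that can be reached from $i$ by a path whose interior vertices are smaller than $i$. This is the off-diagonal pattern of row $i$ of the upper factor in symbolic elimination without pivoting \cite{RT}.

\begin{theorem}\label{thm:sparse}
Let $M\neq0$ be $n\times n$ with $m$ nonzeros, and suppose that $|F_i|\le w$ for all $i$, where $w\ge1$. Then $Mx=b$ can be solved with the backward error of Theorem~\ref{thm:main} in $\bigO(wm\log n+w^2n\log^3n)$ operations, after a reordering that takes $\bigO((m+n)\log^2n)$ time.
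\end{theorem}

\begin{proof}
It suffices to permute the rows and columns so that the upper bandwidth is at most $(w+1)\log_2n$. We first find a set $S$ of at most $w+1$ vertices whose removal leaves strong components of size at most $n/2$.

If the empty set does not do this, let $i$ be the least index for which the subgraph on $\{1,\dots,i\}$ has a strong component of size greater than $n/2$. That component contains $i$. Let $D$ be the set of vertices reachable from $i$ in this subgraph. Then $|D|>n/2$, and every edge leaving $D$ ends in $F_i$. Take $S=F_i\cup\{i\}$. After $S$ is removed, each strong component either is disjoint from $D$ or lies in $D\setminus\{i\}\subseteq\{1,\dots,i-1\}$. In both cases it has at most $n/2$ vertices.

Order these components so that they form a block lower triangular matrix. Put the columns in $S$ first and the rows in $S$ last. The hypothesis passes to induced subgraphs, so the diagonal blocks can be reordered recursively, stopping at order one. If each of them then has upper bandwidth at most $k'$, the whole matrix has upper bandwidth at most $k'+|S|$. There are at most $\log_2n$ levels. On each level, bisection on $i$ with a linear-time search for strong components takes $\bigO((m+n)\log n)$ time.
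\end{proof}

The same conclusion holds if the columns of the lower factor are sparse instead: reorder $M^T$, then transpose and reverse both orderings. The combinatorial part of this proof follows known ideas. The least possible $w+1$ is the Kelly-width of the graph \cite{HK}, the recursion on balanced separators is as in \cite{Gruber}, and the resulting form is the spiked form of \cite{HR}. The new point is that this form can be solved stably.

\section{A lower bound for componentwise stability}\label{sec:lower}
For a fixed matrix, the SMW formula acts on $b$ through a fixed sequence of linear combinations. So do Algorithm~\ref{alg:solve} and SMW with a prescribed number of refinement steps. We now consider all algorithms of this kind.

A \emph{formula} for a nonsingular matrix $B$ starts from $z_i=b_i$ for $i\le n$ and computes
\[
z_j=\sum_{l<j}c_{jl}z_l,\qquad j=n+1,n+2,\dots,
\]
where each sum has at least one nonzero term. Of these values, $n$ are designated as the output, which must equal $B^{-1}b$ in exact arithmetic. The \emph{size} of the formula is the number of nonzero $c_{jl}$. The coefficients are arbitrary real numbers depending on $B$, so preprocessing is free and exact.

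We model rounding termwise, as in the usual analysis of inner products: each term $c_{jl}z_l$ is multiplied by $1+\delta_{jl}$ with $|\delta_{jl}|\le\eps_M$. A formula is \emph{componentwise stable} if there is a finite $\gamma$ such that, for every $x$ with no zero entry and $b=Bx$, the output always satisfies
\begin{equation}\label{eq:comp}
|b-B\hat x|\le\gamma\eps_M(|B||\hat x|+|b|)+\bigO(\eps_M^2)\qquad\text{as }\eps_M\to0 .
\end{equation}
This is a weak requirement, since $\gamma$ may depend on $B$ and the second-order term may also depend on $x$. Every nonsingular $B$ has such a formula of size $\bigO(n^2)$: multiply by $B^{-1}$ and refine once, forming the residual from the entries of $B$ (cf.\ \cite{Skeel}).

Deriving complexity bounds from stability goes back to Miller's work on matrix multiplication \cite{Miller}. The next lemma adapts to solvers the bound of Nechiporuk, Mehlhorn and Pippenger for monotone circuits; see \cite{JS}. We call a submatrix \emph{full} if it has no zero entry.

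\begin{lemma}\label{lem:count}
Let $B$ have $m$ nonzeros and no full $t\times t$ submatrix, where $t\ge2$. Then every componentwise stable formula for $B$ has size at least $(m-nt)/(2t^2)$.
\end{lemma}

\begin{proof}
For $b=Bx$, write the exact value of $z_l$ as $q_l^Tx$. Let $p_l$ be the change in $B\hat x$ caused by adding $1$ to $z_l$. For an input $i\le n$ we have $p_i=e_i$ and $q_i^T=e_i^TB$. For an output, $q_l$ is a coordinate vector. Moreover,
\begin{equation}\label{eq:pq}
q_j=\sum_lc_{jl}q_l\quad(j>n),\qquad p_l=\sum_jc_{jl}p_j\quad(l\text{ not an output}).
\end{equation}
Perturbing the single term $c_{jl}z_l$ by $\delta_{jl}=\eps_M$ gives $B\hat x-b=\eps_Mc_{jl}(q_l^Tx)p_j$. Divide \eqref{eq:comp} by $\eps_M$ and let $\eps_M\to0$ to obtain
\[
|c_{jl}|\,|q_l^Tx|\,|p_j|\le2\gamma|B||x| .
\]
By continuity this also holds when $x$ is a coordinate vector. Hence, if $c_{jl}\neq0$, the supports of $p_j$ and $q_l$ index a full submatrix of $B$. By \eqref{eq:pq}, so do the supports of $p_j$ and $q_j$.

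Call a vector \emph{thin} if it has fewer than $t$ nonzeros. Let $\mathcal P$ be the set of $j>n$ with $p_j$ thin, and let $\mathcal Q$ be the set of $l$ with $q_l$ not thin. We have just shown that $j\in\mathcal P$ whenever $c_{jl}\ne0$ for some $l\in\mathcal Q$, and also whenever $j>n$ and $j\in\mathcal Q$. No output lies in $\mathcal Q$. Therefore \eqref{eq:pq} gives
\[
\sum_{l\in\mathcal Q}p_lq_l^T=\sum_{j\in\mathcal P}\sum_{l\in\mathcal Q}c_{jl}p_jq_l^T
=\sum_{j\in\mathcal P}p_jq_j^T-\sum_{j\in\mathcal P}\sum_{l\notin\mathcal Q}c_{jl}p_jq_l^T .
\]
Cancelling the terms with index in $\mathcal P\cap\mathcal Q$ leaves
\[
\sum_{i\in\mathcal Q,\ i\le n}e_ie_i^TB=\sum_{j\in\mathcal P\setminus\mathcal Q}p_jq_j^T-\sum_{j\in\mathcal P}\sum_{l\notin\mathcal Q}c_{jl}p_jq_l^T .
\]
The left side is $B$ with its thin rows set to zero, so it has at least $m-nt$ nonzeros. For a formula of size $s$, the right side has at most $2s$ nonzero terms. Each is an outer product of thin vectors and has fewer than $t^2$ nonzeros.
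\end{proof}

It remains to show that low rank does not force large full submatrices.

\begin{lemma}\label{lem:random}
For all large $n$ there are $U\in\{0,1\}^{n\times r}$ and $V\in\{-1,1\}^{n\times r}$, with $r=\bigO(\log^5n)$, such that $UV^T$ has at least $n^2/2$ nonzeros and no full $t\times t$ submatrix, where $t=\bigO(\log^2n)$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log_2n\rceil$, $d=2h^2$ and $t=ch^2$, with an integer constant $c$ chosen below. Divide $r=2thd$ columns into $d$ groups of size $2th$. Each row of $U$ gets a single $1$ in each group, in independent uniformly random positions.

Fix $t$ rows and reveal their $td$ ones in turn. Each falls in a column already used by these rows with conditional probability at most $1/(2h)$. The number $X$ of such repeats therefore satisfies $\mathbb{E}\,2^X\le(1+\frac1{2h})^{td}\le e^{th}$, so $\Pr(X\ge3th)\le(e/8)^{th}$. There are at most $2^{th}$ sets of $t$ rows, and $e/4<1$. Hence we can fix $U$ so that $X<3th$ for every such set. In any $t$ rows, fewer than $6th$ ones then lie in columns shared by two or more of these rows. So at least $t/2$ of the rows have at most $12h$ shared ones. Call these rows good.

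Let $V$ consist of independent random signs. Fix $t$ rows and one column $j$ of $UV^T$, and condition on the entries of row $j$ of $V$ in the shared columns. If a good row $i$ has $s_i$ shared ones, then $(UV^T)_{ij}$ is a fixed integer $a_i$ plus a sum of $d-s_i$ independent signs. Here $|a_i|\le12h$, and $a_i\equiv d-s_i\pmod 2$ because $d$ is even. For large $n$ we have $h^2\le d-s_i\le2h^2$. By Stirling's formula the entry vanishes with probability at least $c_1/h$, for an absolute constant $c_1>0$.

Different good rows use disjoint sets of signs. So column $j$ has no zero in the $t$ rows with probability at most $\exp(-c_1t/(2h))$, which is at most $n^{-2}$ if $c\ge4/c_1$. The columns are independent. Hence a full $t\times t$ submatrix exists with probability at most $\binom nt^2n^{-2t}\le\frac14$. Finally, each entry of $UV^T$ vanishes with probability at most $d^{-1/2}\le\frac14$. By Markov's inequality, more than half of the entries vanish with probability at most $\frac12$. Some $V$ avoids both events.
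\end{proof}

\begin{theorem}\label{thm:lower}
For all large $n$ there is an $n\times n$ matrix $B=I+UV^T$, with an update of rank $\bigO(\log^5n)$ and $\|B\|\,\|B^{-1}\|\le3$, for which every componentwise stable formula has size $\Omega(n^2/\log^4n)$.
\end{theorem}

\begin{proof}
Take $U$, $V$ and $t$ from Lemma~\ref{lem:random}, and scale $V$ so that $\|UV^T\|\le\frac12$. Then $B$ has condition number at most $3$ and at least $n^2/2$ nonzeros. A full $2t\times2t$ submatrix of $B$ would contain a $t\times t$ submatrix that avoids the diagonal, and this would be a full submatrix of $UV^T$. So Lemma~\ref{lem:count} applies with $2t$ in place of $t$.
\end{proof}

For these matrices the SMW formula has size $\bigO(n\log^5n)$, and Theorem~\ref{thm:smw} gives a normwise stable solution in $\bigO(n\log^6n)$ operations per right-hand side. The lower bound is within a factor $\bigO(\log^4n)$ of the cost of a dense solve. It does not apply to algorithms that adapt to $b$ or rely on some operations being exact. Nor does it apply to the weaker notion of stability in which $|B|$ is replaced by $|A|+|U||V|^T$.

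\paragraph{Summary}
Once the triangular factors of $A$ are accessible, normwise backward stability relative to the data costs at most a logarithmic factor more than SMW, for every rank and regardless of conditioning. Componentwise stability relative to $|A+UV^T|$ can cost a formula almost a factor $n$. These are worst-case results, and we report no numerical experiments. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed.

\begin{thebibliography}{99}
\bibitem{Bjorck} {\AA}.~Bj\"orck, \emph{Numerical Methods for Least Squares Problems}, SIAM, Philadelphia, 1996.
\bibitem{BBD} N.~Bosner, Z.~Bujanovi\'c, and Z.~Drma\v{c}, \emph{Efficient generalized Hessenberg form and applications}, ACM Trans. Math. Software, 39 (2013), Article 19.
\bibitem{CG} S.~Chandrasekaran and M.~Gu, \emph{Fast and stable algorithms for banded plus semiseparable systems of linear equations}, SIAM J. Matrix Anal. Appl., 25 (2003), pp.~373--384.
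\bibitem{CO} T.~Chen and S.~Olver, \emph{The QR factorization of a banded-plus-semiseparable matrix is computable in linear complexity with Householder reflections}, arXiv:2606.13225, 2026.
\bibitem{Conte} S.~D. Conte, \emph{The numerical solution of linear boundary value problems}, SIAM Rev., 8 (1966), pp.~309--321.
\bibitem{GGMS} P.~E. Gill, G.~H. Golub, W.~Murray, and M.~A. Saunders, \emph{Methods for modifying matrix factorizations}, Math. Comp., 28 (1974), pp.~505--535.
\bibitem{Godunov} S.~K. Godunov, \emph{On the numerical solution of boundary value problems for systems of linear ordinary differential equations}, Uspekhi Mat. Nauk, 16 (1961), pp.~171--174.
\bibitem{Govaerts} W.~Govaerts, \emph{Stable solvers and block elimination for bordered systems}, SIAM J. Matrix Anal. Appl., 12 (1991), pp.~469--483.
\bibitem{GP} W.~Govaerts and J.~D. Pryce, \emph{Block elimination with one refinement solves bordered linear systems accurately}, BIT, 30 (1990), pp.~490--507.
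\bibitem{Gruber} H.~Gruber, \emph{Digraph complexity measures and applications in formal language theory}, Discrete Math. Theor. Comput. Sci., 14 (2012), pp.~189--204.
\bibitem{GNWB} S.~G\"uttel, Y.~Nakatsukasa, M.~Webb, and A.~Bloor Riley, \emph{A Sherman--Morrison--Woodbury approach to solving least squares problems with low-rank updates}, arXiv:2406.15120, 2024.
\bibitem{Hager} W.~W. Hager, \emph{Updating the inverse of a matrix}, SIAM Rev., 31 (1989), pp.~221--239.
\bibitem{HN1} B.~Hashemi and Y.~Nakatsukasa, \emph{Instability of the Sherman-Morrison formula and stabilization by iterative refinement}, arXiv:2510.01696, 2025.
\bibitem{HN2} B.~Hashemi and Y.~Nakatsukasa, \emph{Error bounds for the Sherman-Morrison formula and its modification with improved stability}, arXiv:2609.12266, 2026.
\bibitem{Heath} M.~T. Heath, \emph{Some extensions of an algorithm for sparse linear least squares problems}, SIAM J. Sci. Statist. Comput., 3 (1982), pp.~223--237.
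\bibitem{HR} E.~Hellerman and D.~Rarick, \emph{Reinversion with the preassigned pivot procedure}, Math. Programming, 1 (1971), pp.~195--216.
\bibitem{Higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.
\bibitem{HK} P.~Hunter and S.~Kreutzer, \emph{Digraph measures: Kelly decompositions, games, and orderings}, Theoret. Comput. Sci., 399 (2008), pp.~206--219.
\bibitem{JS} S.~Jukna and I.~Sergeev, \emph{Complexity of linear Boolean operators}, Found. Trends Theor. Comput. Sci., 9 (2013), pp.~1--123.
\bibitem{Ma} L.~Ma, C.~Boutsikas, M.~Ghadiri, and P.~Drineas, \emph{A note on the stability of the Sherman-Morrison-Woodbury formula}, arXiv:2504.04554, 2025.
\bibitem{Miller} W.~Miller, \emph{Computational complexity and numerical stability}, SIAM J. Comput., 4 (1975), pp.~97--107.
\bibitem{OT} S.~Olver and A.~Townsend, \emph{A fast and well-conditioned spectral method}, SIAM Rev., 55 (2013), pp.~462--489.
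\bibitem{RT} D.~J. Rose and R.~E. Tarjan, \emph{Algorithmic aspects of vertex elimination on directed graphs}, SIAM J. Appl. Math., 34 (1978), pp.~176--197.
\bibitem{Skeel} R.~D. Skeel, \emph{Iterative refinement implies numerical stability for Gaussian elimination}, Math. Comp., 35 (1980), pp.~817--832.
\bibitem{Stewart} G.~W. Stewart, \emph{On the solution of block Hessenberg systems}, Numer. Linear Algebra Appl., 2 (1995), pp.~287--296.
\bibitem{vMS} U.~von Matt and G.~W. Stewart, \emph{Rounding errors in solving block Hessenberg systems}, Math. Comp., 65 (1996), pp.~115--135.
\bibitem{Yip} E.~L. Yip, \emph{A note on the stability of solving a rank-$p$ modification of a linear system by the Sherman--Morrison--Woodbury formula}, SIAM J. Sci. Statist. Comput., 7 (1986), pp.~507--513.
\end{thebibliography}

\end{document}
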